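\documentclass[12pt]{article}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sspan}{span}
\newcommand\R{\mathbf{R}}
\newcommand\bb{\mathbf{b}}
\newcommand\g{\mathbf{g}}
\newcommand\m{\mathbf{m}}
\newcommand\p{\mathbf{p}}
\newcommand\rr{\mathbf{r}}
\newcommand\w{\mathbf{w}}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\zero{\mathbf{0}}

\title{A short proof of the invariant subspace theorem for Vavasis's secant method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vavasis's secant method follows each steepest descent step by a rank-one
change of variables. His main theorem says that, on a strictly convex
quadratic, the invariant subspace generated by the gradient shrinks at every
step. We prove this from one formula: on the hyperplane orthogonal to the
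search direction, the change of variables is a Gram--Schmidt step. The same
formula shows that the dimension drops by exactly one. Equivalence to linear
conjugate gradient follows without using any theory of that method.
\end{abstract}

\section{Steepest descent in changing coordinates}

Let $f_0=f:\R^n\rightarrow\R$ be a differentiable function to be minimized,
and let $\w_0$ be an initial guess. We study the following method of Vavasis
\cite{Vavasis}, with exact line search.
\begin{tabbing}
++++\=++\=\kill
\> {\bf Algorithm 1} \\
{[1]}\> for $k=1,2,\ldots$ \\
{[2]}\>\> $\p_k:=-\nabla f_{k-1}(\w_{k-1})$; stop if $\p_k=\zero$; \\
{[3]}\>\> $\alpha_k:=\argmin_{\alpha\ge0}f_{k-1}(\w_{k-1}+\alpha\p_k)$; \\
{[4]}\>\> $\g_k:=-\nabla f_{k-1}(\w_{k-1}+\alpha_k\p_k)$; \\
{[5]}\>\> $l_k:=I+\p_k\g_k^T/(\p_k^T\p_k)$; \\
{[6]}\>\> $f_k:=f_{k-1}\circ l_k$; \quad
          $\w_k:=l_k^{-1}(\w_{k-1}+\alpha_k\p_k)$; \\
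{[7]}\> end
\end{tabbing}
Statements about iteration $k$ always assume that it is carried out, that
is, $\p_k\ne\zero$.

The derivative with respect to $\alpha$ vanishes at the minimizer in line
[3], so $\p_k^T\g_k=0$. Hence the inverse in line [6] exists and equals
$I-\p_k\g_k^T/(\p_k^T\p_k)$. Transposing line [5] shows that
\begin{equation}
l_k^T\y=\y\quad\mbox{for all }\y\in\p_k^\perp.
\label{eq:fix}
\end{equation}
In particular, the chain rule gives $\p_{k+1}=l_k^T\g_k=\g_k$.

\section{The quadratic case}

In this section we prove Theorem~1 of \cite{Vavasis}, compare the argument
with the original one, and then sharpen the conclusion. No result from the
literature is used in the proofs.

From now on $f(\w)=\w^TA_0\w/2-\bb^T\w$, with $A_0$ symmetric positive
definite. Each $f_k$ is then quadratic, and its Hessian
$A_k=l_k^TA_{k-1}l_k$ is again symmetric positive definite. Fix $k$, and
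write $A,\p,\g,\alpha,l$ for $A_{k-1},\p_k,\g_k,\alpha_k,l_k$. Line [4] and
the equation $\p^T\g=0$ become
\begin{equation}
\g=\p-\alpha A\p,\qquad \alpha=\frac{\p^T\p}{\p^TA\p}.
\label{eq:step}
\end{equation}
Let $K(A,\p)=\sspan(\p,A\p,A^2\p,\ldots)$ denote the smallest $A$-invariant
subspace containing $\p$.

\begin{theorem}[Vavasis]
\label{thm:main}
$K(A_k,\p_{k+1})$ is contained in $W=K(A_{k-1},\p_k)\cap\p_k^\perp$, and is
therefore a proper subspace of $K(A_{k-1},\p_k)$.
\end{theorem}

\begin{proof}
By \eqref{eq:step}, $W$ contains $\p_{k+1}=\g$, and it does not contain
$\p$. So it is enough to show that $A_k$ maps $W$ into itself. For $\x\in W$
we have $\g^T\x=-\alpha\p^TA\x$, and hence
\begin{equation}
Al\x=A\x-\frac{\p^TA\x}{\p^TA\p}\,A\p.
\label{eq:key}
\end{equation}
The right-hand side lies in $K(A,\p)$, because $\x$ and $\p$ do, and its
inner product with $\p$ is zero. Thus $Al\x\in W$, and \eqref{eq:fix} gives
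$A_k\x=l^T(Al\x)=Al\x\in W$.
\end{proof}

Formula \eqref{eq:key} says that on $\p^\perp$ the map $l$ is the
Gram--Schmidt step that makes a vector $A$-orthogonal to $\p$.
Multiplication by $A$ then brings the vector back to $\p^\perp$, where $l^T$
has no effect.

The only earlier proof known to us is the one in \cite{Vavasis}, which
reaches $W$ by proving two inclusions separately. The inclusion in $K(A,\p)$
uses the invariance of that space under each of $l$, $A$ and $l^T$. The
inclusion in $\p^\perp$ uses a computation showing that $\p$ is an
eigenvector of $l^TA$ as well as of $l$, followed by a factorization of
every power $(l^TAl)^i$. Here both inclusions are read off from
\eqref{eq:key}, and there are no eigenvectors or powers to consider. The two
proofs do have a point in common: the orthogonality of \eqref{eq:key} to
$\p$ is a transposed form of Vavasis's identity $l^TA\p=\p/\alpha$. Working
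on $\p^\perp$ from the start makes it evident.

The operator $A-A\p\p^TA/(\p^TA\p)$ that appears in \eqref{eq:key} is
classical. It is Wedderburn's rank-one reduction of $A$ (see \cite{CFG}),
and it is the deflated matrix of Nicolaides \cite{Nicolaides} and Dost\'al
\cite{Dostal} for the single vector $\p$. The fact that the left factor
$l^T$ can be dropped also has a standard counterpart in deflation; see
\cite[Lemma~2.1]{KahlRittich}.

Since \eqref{eq:key} describes $A_k$ on $W$ explicitly, it also gives the
reverse inclusion, which is not stated in \cite{Vavasis}.

\begin{corollary}
$K(A_k,\p_{k+1})=K(A_{k-1},\p_k)\cap\p_k^\perp$. Consequently, Algorithm~$1$
reaches the minimizer after exactly $d=\dim K(A_0,\p_1)$ iterations.
\end{corollary}

\begin{proof}
Let $V=\sspan(\p)+K(A_k,\g)$. Then $A\p=(\p-\g)/\alpha\in V$. For
$\x\in K(A_k,\g)\subset W$, formula \eqref{eq:key} shows that $A\x$ is
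$A_k\x$ plus a multiple of $A\p$, so $A\x\in V$ too. Thus $V$ is
$A$-invariant and contains $K(A,\p)$, whence
$W\subset V\cap\p^\perp=K(A_k,\g)$. It follows that $K(A_k,\p_{k+1})$ has
dimension $d-k$, and so $\p_{k+1}=\zero$ precisely when $k=d$.
\end{proof}

If $A_0$ has $s$ distinct eigenvalues, its minimal polynomial has degree
$s$, so $d\le s\le n$. This recovers both termination bounds of
\cite{Vavasis}.

\section{Recovering linear conjugate gradient}

In \cite{Vavasis}, equivalence to conjugate gradient is proved by a separate
induction, which takes the orthogonality of the conjugate gradient residuals
as known. In this section we obtain both facts from Theorem~\ref{thm:main}.

Put $T_0=I$ and $T_k=l_1\cdots l_k$, so that $f_k=f\circ T_k$. In the
original coordinates, the iterates, search directions and residuals are
$$\x_k=T_k\w_k,\qquad \m_k=T_{k-1}\p_k,\qquad \rr_k=\bb-A_0\x_k.$$
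For $j\le k$, the theorem gives
$\p_{k+1}\in K(A_j,\p_{j+1})\subset\p_j^\perp$, so the $\p_j$ are mutually
orthogonal. Since $l_j=I+\p_j\p_{j+1}^T/\Vert\p_j\Vert^2$, the vector
$\p_{k+1}$ is fixed by $l_j^T$ for $j\le k$ and by $l_j$ for $j<k$. The
chain rule now gives $T_k^T\rr_k=\p_{k+1}=T_k^T\p_{k+1}$, so
$\rr_k=\p_{k+1}$. Also $\m_1=\p_1=\rr_0$, and
$$\m_{k+1}
=T_{k-1}\left(\p_{k+1}+\frac{\Vert\p_{k+1}\Vert^2}{\Vert\p_k\Vert^2}\,\p_k\right)
=\rr_k+\frac{\Vert\rr_k\Vert^2}{\Vert\rr_{k-1}\Vert^2}\,\m_k.$$
Finally, line [6], equation \eqref{eq:step} and
$A_{k-1}=T_{k-1}^TA_0T_{k-1}$ yield
$$\x_k=\x_{k-1}+\alpha_k\m_k,\qquad
\alpha_k=\frac{\Vert\rr_{k-1}\Vert^2}{\m_k^TA_0\m_k}.$$
These are the recurrences that define the conjugate gradient method of
Hestenes and Stiefel \cite{HS}.

\section{Concluding remarks}

On a quadratic, each iteration of Vavasis's method deflates the Hessian by
the direction just searched. This observation, expressed by \eqref{eq:key},
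proves the invariant subspace theorem, and it leads to the exact iteration
count and to the conjugate gradient recurrences. As in \cite{Vavasis}, all
of these statements assume an exact line search.

\end{document}
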